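\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\expec}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Monte Carlo integration with many control variates:\\ a short proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By a theorem of Portier and Segers, the error of Monte Carlo integration with control variates fitted by least squares remains asymptotically normal when the number of control variates grows with the sample size. A short proof of this theorem is given. The integrand is rescaled so that the residual variance equals the number of control variates. On that scale, consistency of the fitted coefficients is enough, just as in fixed dimension, and it follows from the normal equations and the variance of a single sample mean. No empirical matrix is inverted and no auxiliary lemma is needed. A separate refinement replaces the uniform bound on the leverage function by a bound on its mean square.
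\end{abstract}

\section{Introduction}

Control variates are functions with known integrals. Subtracting a well-chosen linear combination of them from an integrand reduces the variance of a Monte Carlo estimate of its integral. When the combination is fitted by least squares on the Monte Carlo sample itself, the estimate is the intercept of a linear regression, and it is called the ordinary least squares Monte Carlo (OLSMC) estimator.

For a fixed number $m$ of control variates, the asymptotic theory takes a few lines. The estimator differs from the one with optimal coefficients by the inner product of two vectors: the error in the coefficients and the sample mean of the centered control variates. At sample size $n$, the second vector is of order $n^{-1/2}$, so any consistent estimator of the coefficients will do \cite[Theorem~1]{GS}.

Portier and Segers \cite[Theorems~1 and~2]{PS} let $m$ grow with $n$. Under a condition on the leverage of the control variates, they show that the integration error is equivalent to the sample mean of the regression errors, that it is asymptotically normal exactly when Lindeberg's condition holds, and that its asymptotic variance can then be estimated consistently. Their proof expresses the estimator as a ratio involving the inverse of the empirical Gram matrix and controls the parts of this ratio in five lemmas. The variance estimator requires a second closed formula and a law of large numbers for triangular arrays.

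Later work also bounds the inverse Gram matrix first and then combines this bound with separate rates for the other factors. Leluc, Portier and Segers \cite{LPS} do so by means of matrix Chernoff and sub-Gaussian inequalities, and Plassier, Portier and Segers \cite{PPS} obtain bounds that are uniform in the integrand. The most economical version of this scheme known to us is the deterministic inequality of Kuchibhotla, Brown, Buja and Cai \cite[Theorem~2.1]{KBBC}. Under other assumptions, the same estimator has been studied in semi-supervised inference \cite{ZBC}, and a close relative in randomized experiments \cite{LD}.

In this paper, we show that the argument for fixed $m$ also covers growing $m$. The theorem is unaffected by a change of scale of the integrand, and we choose the scale on which \emph{the residual variance is equal to $m$}. This has two effects. First, the sample mean of the whole vector of orthonormalized control variates is then of the same order as the sample mean of the regression errors, so that consistency of the coefficients is again sufficient. Second, the leverage condition makes a single centered sample mean $D$ tend to zero in mean square, while the normal equations say that the error $\theta$ in the coefficients satisfies $\theta = D \binom{1}{-\theta}$. This identity gives the uniqueness and the consistency of the fit at once, and the same matrix $D$ controls the variance estimator. Both theorems of \cite{PS} follow in full. The only external result used, beyond elementary probability, is the Lindeberg--Feller theorem.

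Section~\ref{sec:method} defines the estimator and the normalization. The results are stated in Section~\ref{sec:asym}, where the proof is also compared with earlier ones and a weaker leverage condition is proposed. Section~\ref{sec:examples} illustrates that condition and Section~\ref{sec:conclusion} concludes. The proofs are collected in Section~\ref{sec:proofs}.

\section{Control variates and a choice of scale}
\label{sec:method}

\subsection{Ordinary least squares estimator}

Let $X_1, \ldots, X_n$ be independent random elements with law $P$ on a measurable space $S$, and write $P(f) = \int f \, \diff P$ and $P_n(f) = n^{-1} \sum_{i=1}^n f(X_i)$. For each $n$, we are given an integrand $f_n \in L^2(P)$ and a column vector $h_n$ of $m_n \ge 1$ linearly independent functions in $L^2(P)$ with $P(h_n) = 0$. The case of interest is $m_n \to \infty$, but we do not need to assume it. Orthogonal projection in $L^2(P)$ gives
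\[
  f_n = \mu_n + \beta_n' h_n + \eps_n,
  \qquad P(\eps_n) = 0, \quad P(h_n \eps_n) = 0,
\]
where $\mu_n = P(f_n)$ is the integral to be computed. As in \cite{PS}, the residual variance $\sigma_n^2 = P(\eps_n^2)$ is assumed to be positive.

The OLSMC estimator $\hat{\mu}_n$ is given by
\begin{equation}
\label{eq:OLS}
  (\hat{\mu}_n, \hat{\beta}_n) \in
  \argmin_{(a, b) \in \reals \times \reals^{m_n}} P_n\{ (f_n - a - b' h_n)^2 \},
\end{equation}
and the variance estimator $\hat{\sigma}_n^2$ is the value of the minimum. The minimizers are the solutions of the normal equations and form a nonempty affine space. We call the estimator \emph{well-defined} if this space is a single point or, equivalently, if the empirical covariance matrix of $h_n$ is invertible. Otherwise, any measurable choice of a minimizer may be made.

The \emph{leverage function} of the control variates is
\[
  q_n(x) = h_n(x)' \, P(h_n h_n')^{-1} \, h_n(x), \qquad x \in S.
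\]

\subsection{Normalization}
\label{ss:normal}

Two operations amount to an invertible affine change of variables in \eqref{eq:OLS}, and hence do not affect the uniqueness of the minimizer.
\begin{itemize}
\item[(a)] Replacing $h_n$ by $A h_n$, with $A$ an invertible matrix, changes none of $\hat{\mu}_n$, $\hat{\sigma}_n$, $\eps_n$ and $q_n$.
\item[(b)] Replacing $f_n$ by $c \eps_n = c (f_n - \mu_n - \beta_n' h_n)$, with $c > 0$, multiplies each of $\hat{\mu}_n - \mu_n$, $\hat{\sigma}_n$, $\eps_n$ and $\sigma_n$ by $c$.
\end{itemize}
The conditions and theorems below concern only $m_n$, $q_n$, uniqueness, and the ratios $(\hat{\mu}_n - \mu_n)/\sigma_n$, $\hat{\sigma}_n/\sigma_n$ and $\eps_n/\sigma_n$. Taking $A = P(h_n h_n')^{-1/2}$ and $c = \sqrt{m_n}/\sigma_n$, we may therefore suppose in the proofs that
\begin{equation}
\label{eq:normal}
  P(h_n h_n') = I_{m_n}, \qquad f_n = \eps_n, \qquad \sigma_n^2 = m_n.
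\end{equation}
Then $\mu_n = 0$, $\beta_n = 0$ and $q_n = h_n' h_n$. In particular, $\sup_{x} q_n(x) \ge P(q_n) = m_n \ge 1$.

\section{Central limit theorem}
\label{sec:asym}

All limits are taken as $n \to \infty$, and $\dto$ stands for convergence in distribution.

\subsection{Main results}

The following two conditions and two theorems are those of \cite{PS}.

\begin{condition}[Leverage]
\label{cond:q}
$\sup_{x \in S} q_n(x) = \oh(n/m_n)$.
\end{condition}

\begin{theorem}[Rate]
\label{thm:rate}
Under Condition~\ref{cond:q}, the probability that the OLSMC estimator is well-defined converges to one, and
\begin{equation}
\label{eq:expansion}
  \frac{\sqrt{n}}{\sigma_n} (\hat{\mu}_n - \mu_n)
  = \frac{\sqrt{n}}{\sigma_n} P_n(\eps_n) + \oh_{\pr}(1)
  = \Oh_{\pr}(1).
\end{equation}
\end{theorem}

\begin{condition}[Lindeberg]
\label{cond:L}
$P[ (\eps_n/\sigma_n)^2 \, \1\{ |\eps_n/\sigma_n| > \delta \sqrt{n} \} ] \to 0$ for every $\delta > 0$.
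\end{condition}

\begin{theorem}[Asymptotic normality]
\label{thm:AN}
Under Condition~\ref{cond:q}, the convergence
\begin{equation}
\label{eq:AN}
  \frac{\sqrt{n}}{\sigma_n} (\hat{\mu}_n - \mu_n) \dto \mathcal{N}(0, 1)
\end{equation}
is equivalent to Condition~\ref{cond:L}. If both conditions hold, then $\hat{\sigma}_n^2/\sigma_n^2 \to 1$ in probability, and \eqref{eq:AN} also holds with $\hat{\sigma}_n$ in place of $\sigma_n$.
\end{theorem}

\subsection{Discussion}

\begin{remark}[Relation to earlier proofs]
Several ingredients are borrowed. Orthonormalization and second-moment bounds in the Frobenius norm are used in \cite{Newey,PS}, and the appeal to the Lindeberg--Feller theorem is the same as in \cite{PS}. Recovering the intercept from the slopes is the classical argument \cite{GS}; see also \cite[Eq.~(4)]{LPS}. The identity $\theta = D \binom{1}{-\theta}$ is the rearrangement of the normal equations found in the proof of \cite[Theorem~2.1]{KBBC}, except that the empirical Gram matrix and the score $P_n(h_n \eps_n)$ now sit in one centered matrix.

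The step that we have not seen elsewhere is the normalization $\sigma_n^2 = m_n$, and it is what allows the two to be merged. On the usual scale $\sigma_n = 1$, the error in the Gram matrix has to be $\oh_{\pr}(1)$, whereas the score has to be $\oh_{\pr}(m_n^{-1/2})$, so each needs its own estimate. A joint bound on that scale would require $\sup_x q_n(x) = \oh(n/m_n^2)$. Under \eqref{eq:normal}, both have to be $\oh_{\pr}(1)$, and one variance bound suffices. The closed formulas for $\hat{\mu}_n$ and $\hat{\sigma}_n^2$, the bound on the probability of a singular Gram matrix, the bound on its inverse and the control of a denominator all drop out.
\end{remark}

\begin{remark}[What is used of the leverage condition]
\label{rem:pair}
Condition~\ref{cond:q} enters the proof once, in \eqref{eq:D}, to ensure that
\[
  P\{ (1 + q_n)(1 + q_n + m_n \eps_n^2/\sigma_n^2) \} = \oh(n).
\]
This is equivalent to the two relations $P(q_n^2) = \oh(n)$ and $P(q_n \eps_n^2) = \oh(n \sigma_n^2/m_n)$ taken together. The proof thus also covers the more general form of the theorems given in \cite[Remark~1]{PS}.
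\end{remark}

\subsection{A weaker leverage condition}

The second relation in Remark~\ref{rem:pair}, which involves the integrand, is in fact superfluous. The next result is a complement and plays no part in the proofs of Theorems~\ref{thm:rate} and~\ref{thm:AN}.

\begin{theorem}[Mean square leverage]
\label{thm:L2}
Theorems~\ref{thm:rate} and~\ref{thm:AN} hold with Condition~\ref{cond:q} replaced by
\begin{equation}
\label{eq:L2}
  P(q_n^2) = \oh(n).
\end{equation}
\end{theorem}

Condition~\ref{cond:q} implies \eqref{eq:L2} because $P(q_n^2) \le m_n \sup_x q_n(x)$. In \cite{PS,PPS}, relation \eqref{eq:L2} serves to control the empirical Gram matrix. Theorem~\ref{thm:L2} says that it controls the integration error as well.

\section{Examples}
\label{sec:examples}

\begin{example}[Legendre polynomials]
Let $P$ be uniform on $[-1, 1]$ and take as control variates the Legendre polynomials $L_1, \ldots, L_m$, with $m = m_n$. The function $q_n = \sum_{j=1}^m (2j+1) L_j^2$ is even and has maximum $m(m+2) \le 3m^2$, so Condition~\ref{cond:q} means $m_n^3 = \oh(n)$, as found in \cite{PS}. Bernstein's inequality \cite[Theorem~7.3.3]{Szego} states that $L_j(x)^2 \le 2/(\pi j \sqrt{1-x^2})$ for $|x| < 1$. Hence $q_n(x)^2 \le 4m^2/(1-x)$ on $[0, 1)$, and
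\[
  P(q_n^2) \le \int_0^{1-1/m^2} \frac{4m^2}{1-x} \, \diff x + \frac{9m^4}{m^2}
  = 8 m^2 \ln m + 9 m^2.
\]
By Theorem~\ref{thm:L2}, it is enough that $m_n^2 \ln m_n = \oh(n)$. \hfill $\bigtriangleup$
\end{example}

\begin{example}[Unequal strata]
Let $P$ be uniform on $[0, 1]$, partitioned into intervals $J_0, \ldots, J_m$ of lengths $p_0, \ldots, p_m > 0$, and take the control variates $\1_{J_j} - p_j$ for $j = 1, \ldots, m$. The function $1 + q_n$ is the sum of the squares of any orthonormal basis of the span of $1$ and $h_n$, so it equals $1/p_j$ on $J_j$. Consequently, $P(q_n^2) = \sum_{j=0}^m 1/p_j - 2m - 1$.

Let $m = \lfloor n^{1/4} \rfloor$, $p_0 = 1/n$ and $p_1 = \cdots = p_m$. Then $P(q_n^2)/n \to 1$. With probability tending to $1/e$, no sample point falls in $J_0$. On that event, the sum of the control variates equals $p_0$ at every sample point and the intercept is not identified. Thus $\oh(n)$ cannot be relaxed to $\Oh(n)$ in \eqref{eq:L2}. \hfill $\bigtriangleup$
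\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

Once the regression error has the same mean square as the vector of orthonormalized control variates, the central limit theorem in growing dimension follows from consistency of the coefficients. Two further points deserve mention.

\paragraph{Finite samples.}
The proof gives explicit bounds with only two moments of the integrand. Put $\rho_n = 6 m_n \sup_x q_n(x)/n$. Applying the Markov and Cauchy--Schwarz inequalities to \eqref{eq:D}, \eqref{eq:fixed} and \eqref{eq:intercept} below shows that the estimator is well-defined on an event $E_n$ such that
\[
  \pr(E_n) \ge 1 - 4 \rho_n,
  \qquad
  \expec\{ |\hat{\mu}_n - \mu_n - P_n(\eps_n)| \, \1_{E_n} \}
  \le 2 \sqrt{\rho_n} \, \frac{\sigma_n}{\sqrt{n}}.
\]
For sub-Gaussian errors, exponential bounds are available in \cite{LPS}.

\paragraph{More control variates.}
Like Condition~\ref{cond:q}, relation \eqref{eq:L2} forces $m_n = \oh(n^{1/2})$. The remainder in \eqref{eq:second} below contains a leverage-weighted mean of the residuals. In randomized experiments, correcting for the analogous term permits more covariates \cite{LD}. We do not study such a correction here.

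\section{Proofs}
\label{sec:proofs}

We drop the index $n$, except from $P_n$. For a vector or a matrix, $|\cdot|$ denotes the square root of the sum of the squared entries, so that $|Mv| \le |M| \, |v|$ and $|uv'| = |u| \, |v|$. If $Z$ is a matrix-valued function with entries in $L^2(P)$, then adding up the variances of the entries gives
\begin{equation}
\label{eq:var}
  \expec\{ |(P_n - P)(Z)|^2 \} \le n^{-1} P(|Z|^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Normalize as in \eqref{eq:normal}. Put $g = (1, h')'$ and $z = (\eps, g')'$, and let $D = (P_n - P)(g z')$. Since $|g|^2 = 1 + q$ and $P(|z|^2) = 1 + 2m$, inequality \eqref{eq:var} and Condition~\ref{cond:q} yield
\begin{equation}
\label{eq:D}
  \expec(|D|^2)
  \le \frac{P(|g|^2 |z|^2)}{n}
  \le \frac{(1 + \sup q)(1 + 2m)}{n}
  \le \frac{6 m \sup q}{n}
  \to 0.
\end{equation}

Let $\theta = (\hat{\mu}, \hat{\beta}')'$ be any minimizer in \eqref{eq:OLS} and let $r = \eps - g' \theta$ be its residual function. The normal equations read $P_n(g r) = 0$. On the other hand, $P(g r) = -\theta$, because $P(g \eps) = 0$ and $P(g g') = I_{m+1}$. Subtracting, we obtain
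\begin{equation}
\label{eq:fixed}
  \theta = (P_n - P)(g r) = D \begin{pmatrix} 1 \\ -\theta \end{pmatrix},
  \qquad \text{whence} \qquad
  |\theta| \le |D| \, (1 + |\theta|).
\end{equation}
On the event $E = \{ |D| \le 1/2 \}$, whose probability tends to one, every minimizer thus satisfies $|\theta| \le 2 |D|$. A bounded nonempty affine space is a point, so the estimator is well-defined on $E$. Moreover, $|\theta| = \oh_{\pr}(1)$.

The first normal equation, $P_n(r) = 0$, says that
\begin{equation}
\label{eq:intercept}
  \hat{\mu} = P_n(\eps) - \hat{\beta}' P_n(h).
\end{equation}
The functions $\eps$ and $h$ are centered and $P(|h|^2) = P(\eps^2) = \sigma^2$. By \eqref{eq:var}, both $P_n(\eps)$ and $|P_n(h)|$ are $\Oh_{\pr}(\sigma/\sqrt{n})$. As $|\hat{\beta}| \le |\theta| = \oh_{\pr}(1)$, this proves \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AN}]
We use the following case of the Lindeberg--Feller theorem \cite[Theorem~5.12]{Kallenberg}. If, for each $n$, the variables $\xi_{n,1}, \ldots, \xi_{n,n}$ are independent and identically distributed with mean zero and variance one, then $n^{-1/2} \sum_i \xi_{n,i} \dto \mathcal{N}(0, 1)$ if and only if $\expec[ \xi_{n,1}^2 \1\{ |\xi_{n,1}| > \delta \sqrt{n} \} ] \to 0$ for all $\delta > 0$. Take $\xi_{n,i} = \eps(X_i)/\sigma$. By \eqref{eq:expansion} and Slutsky's lemma, \eqref{eq:AN} is equivalent to Condition~\ref{cond:L}.

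Now assume Condition~\ref{cond:L} and keep the notation of the previous proof. The normal equations give
\[
  \hat{\sigma}^2 = P_n(r^2) = P_n(r \eps) = P_n(\eps^2) - \theta' P_n(g \eps).
\]
The vector $P_n(g \eps)$ is the first column of $D$, so the last term is $\oh_{\pr}(1)$. Since $\sigma^2 \ge 1$, we get $\hat{\sigma}^2/\sigma^2 = P_n(Y) + \oh_{\pr}(1)$, where $Y = \eps^2/\sigma^2$ has $P(Y) = 1$. For $\delta > 0$, the function $Y_\delta = Y \1\{ Y \le \delta^2 n \}$ satisfies $P(Y_\delta^2) \le \delta^2 n$. Applying \eqref{eq:var} to $Y_\delta$ and the triangle inequality to $Y - Y_\delta$, we find
\[
  \expec |P_n(Y) - 1| \le \delta + 2 P(Y - Y_\delta).
\]
The last term tends to zero by Condition~\ref{cond:L}, and $\delta$ is arbitrary. Hence $\hat{\sigma}^2/\sigma^2 \to 1$ in probability, and Slutsky's lemma gives the final assertion.
\end{proof}

This completes the proof of the results of \cite{PS}. For the complement, we substitute \eqref{eq:fixed} into \eqref{eq:intercept} and apply the standard splitting of a double sum into its diagonal and a degenerate U-statistic; compare \cite[Section~4]{PPS}.

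\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Take $c = 1/\sigma_n$ in Section~\ref{ss:normal}, so that $P(hh') = I_m$, $f = \eps$ and, this time, $\sigma = 1$. Define $g$, $z$, $D$, $\theta$ and $r$ as before. Relations \eqref{eq:fixed} and \eqref{eq:intercept} do not depend on the scale and still hold.

Let $t = \{ n P(q^2) \}^{1/2}$, so that $t \ge 1$, $t = \oh(n)$ and $P(q^2)/t \to 0$. Write $g z' = Z_1 + Z_2$, where $Z_2$ has first column $g \eps \1\{ q > t \}$ and is zero elsewhere. Using the Cauchy--Schwarz inequality in the second line, we have
\begin{align*}
  P(|Z_1|^2) &\le 1 + t + P\{ (1+q)^2 \} = \oh(n), \\
  \{ P(|Z_2|) \}^2 &\le P[ (1+q) \1\{ q > t \} ] \le 2 P(q^2)/t = \oh(1).
\end{align*}
The centered functions $W_\ell = Z_\ell - P(Z_\ell)$ therefore satisfy $P(|W_1|^2) = \oh(n)$ and $P(|W_2|) = \oh(1)$. Since $D = P_n(W_1) + P_n(W_2)$, it follows from \eqref{eq:var} and the triangle inequality that $\expec|D| \to 0$. As before, \eqref{eq:fixed} then shows that the estimator is well-defined with probability tending to one and that $|\theta| = \oh_{\pr}(1)$.

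Put $k = (0, h')'$, $v = (1, -\theta')'$ and $R = P_n(\eps) - \hat{\mu}$. By \eqref{eq:intercept} and \eqref{eq:fixed},
\[
  R = P_n(k)' \theta = P_n(k)' D v
  = \frac{1}{n^2} \sum_{i=1}^n \sum_{j=1}^n k(X_i)' \, (W_1 + W_2)(X_j) \, v.
\]
On the diagonal, $k' (W_1 + W_2) v = k' (g r + \theta) = q r + k' \theta$. Hence
\begin{equation}
\label{eq:second}
  \Bigl( 1 - \frac{1}{n} \Bigr) R = \frac{1}{n} P_n(q r) + (U_1 + U_2) v,
  \qquad
  U_\ell = \frac{1}{n^2} \sum_{i \ne j} k(X_i)' \, W_\ell(X_j).
\end{equation}
By minimality, $P_n(r^2) \le P_n(\eps^2) = \Oh_{\pr}(1)$, while $P_n(q^2) = \oh_{\pr}(n)$ by Markov's inequality. The Cauchy--Schwarz inequality gives $n^{-1} P_n(q r) = \oh_{\pr}(n^{-1/2})$.

To bound $U_1$ and $U_2$, note that $P(k) = 0$ and that, by orthonormality, $P(|k' M|^2) \le |M|^2$ for every constant matrix $M$ with $m+1$ rows. Each summand of $U_1$ thus has mean square norm at most $P(|W_1|^2)$. Two summands are orthogonal unless they have the same unordered pair of indices, as is seen by integrating out a variable that occurs in only one of them. Therefore
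\[
  \expec(|U_1|^2) \le 2 n^{-2} P(|W_1|^2) = \oh(n^{-1}).
\]
For fixed $j$, conditionally on $X_j$, the sum $\sum_{i : i \ne j} k(X_i)' W_2(X_j)$ has independent centered terms and mean square norm at most $n |W_2(X_j)|^2$. Therefore
\[
  \expec|U_2| \le n^{-1/2} P(|W_2|) = \oh(n^{-1/2}).
\]
As $|v| = \Oh_{\pr}(1)$, equation \eqref{eq:second} yields $R = \oh_{\pr}(n^{-1/2})$. Together with $P_n(\eps) = \Oh_{\pr}(n^{-1/2})$, this proves \eqref{eq:expansion}. The proof of Theorem~\ref{thm:AN} relied only on \eqref{eq:expansion}, on $|D| + |\theta| = \oh_{\pr}(1)$ and on $\sigma^2 \ge 1$, so it applies unchanged.
\end{proof}

\end{document}
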